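# A Short Convergence Proof for an Inexact Non-Interior Continuation Algorithm for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the convergence theorems for Fang's inexact non-interior continuation algorithm for second-order cone programming. If the constraint matrix has full row rank, every accumulation point of the iterates is a solution. For one cone, the setting of those theorems, strict feasibility and the usual nonsingularity assumption at an accumulation point force strict complementarity. The local theory then reduces to Taylor's formula: unit steps are eventually accepted, and convergence is Q-quadratic exactly when the residuals of the linear systems are of second order. One further estimate extends the quadratic rate, under the same nonsingularity and residual conditions, to products of cones without strict complementarity. The original statements need two corrections, namely this residual condition and a strict bound on the forcing terms. Counterexamples show that neither can be omitted.

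**Keywords:** Second-order cone programming; non-interior continuation method; Fischer-Burmeister function; inexact Newton method; strict complementarity.

## 1. Introduction

Second-order cone programming (SOCP) deals with the primal-dual pair

$$\min\{c^Tx: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\}, \tag{1}$$

where $A\in R^{m\times n}$ and $K$ is a second-order cone or a product of such cones; see [2] for a survey. The following is a standing assumption in [1].

**ASSUMPTION 1.1** There are $\hat x,\hat s\in\operatorname{int}K$ and $\hat y\in R^m$ with $A\hat x=b$ and $A^T\hat y+\hat s=c$.

Non-interior continuation methods apply Newton's method to a smoothed form of the optimality conditions of (1). Fang [1] proposed an inexact method of this kind, built on a smoothed Fischer-Burmeister function. Its global and local convergence are stated for one cone in [1, Theorems 5.1 and 5.2], with the remark that the analysis extends to products. The proof of the local theorem is omitted there. Closely related methods appear in [3, 4].

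The established proof of such results has three main ingredients:

- a matrix inequality of Fukushima, Luo and Tseng [5, Proposition 3.4], which makes the Newton systems nonsingular;
- the strong semismoothness of the Fischer-Burmeister function, which Sun and Sun [6] derived through the singular value decomposition;
- the nonsmooth Newton theory of Qi and Sun [7], in the form given by Qi, Sun and Zhou [8, Theorem 8].

The proof below invokes none of these. It has the following features.

(i) The square root of a sum of squares has a derivative of norm at most one. This follows from the Cauchy-Schwarz inequality and gives nonsingularity of the Newton systems at once.

(ii) For one cone, Assumption 1.1 and the nonsingularity assumption of the local theorem make the system smooth at the solution. No semismoothness is needed.

(iii) For several cones, a single direct estimate replaces semismoothness.

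Two hypotheses of [1] must be corrected. First, [1] allows the bound $t$ on the forcing terms to equal $1-2\gamma\mu_0$, and then the algorithm can cycle. Second, [1] claims a quadratic rate for arbitrary admissible residuals $r^k$, but that rate holds if and only if $\|r^k\|=O(\|G(z_k)\|^2)$. Apart from these corrections, both theorems are proved in full. In particular, the unit-step assertion for one cone needs no extra residual condition.

Several ideas are taken from earlier work. The global argument is that of [8]. The residual condition is the classical one of Dembo, Eisenstat and Steihaug [9]; see [10] for its use in another inexact continuation method. Lemma 3.1 is a form of the operator inequality behind [5, Proposition 3.4], and we claim no novelty for its statement. One-cone problems are known to be special [2], and the simplification here comes from exploiting this through Lemma 5.2. Lemma 6.1 is a consequence of [6]. Our direct proof of it uses quantities that also occur in the work of Chen and Tseng [11].

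All norms are Euclidean norms or the induced operator norms, and ";" stacks vectors in a column. Section 2 recalls the algebra of the cone. Sections 3 and 4 treat the smoothing function and the algorithm. Section 5 proves the convergence theorems, and Section 6 extends them to several cones. Section 7 contains the counterexamples, and Section 8 concludes.

## 2. Preliminaries

Write $v=(v_0;\bar v)\in R\times R^{n-1}$. Except in Section 6, $K=\{v: v_0\ge\|\bar v\|\}$. The Jordan product is

$$v\circ \xi=L_v\xi=(v^T\xi;\ v_0\bar\xi+\xi_0\bar v),\qquad L_v=\begin{pmatrix}v_0&\bar v^T\\ \bar v&v_0I\end{pmatrix}.$$

Its identity is $e=(1;0)$, and $v^2=v\circ v$. We use three standard facts [2, 5].

(a) If $\bar v\ne0$, then $L_v$ has the eigenvectors $(1;\pm\bar v/\|\bar v\|)$ with eigenvalues $v_0\pm\|\bar v\|$, and its remaining eigenvalues equal $v_0$. The matrix $L_v$ is invertible for $v\in\operatorname{int}K$.

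(b) Squares lie in $K$, and each element of $K$ has a unique square root in $K$. The square root is continuous on $K$ and is a $C^\infty$ map of $\operatorname{int}K$ into itself.

(c) We have $x+s=\sqrt{x^2+s^2}$ if and only if $x,s\in K$ and $x^Ts=0$.

## 3. The smoothing function and its properties

For a triple $a=(a_1,a_2,a_3)$ of vectors in $R^n$, put

$$W(a)=\sqrt{a_1^2+a_2^2+a_3^2}.$$

Let $z=(\mu,x,y)$ with $\mu>-1$, and always write $s=c-A^Ty$. The system studied in [1] is $G(z)=0$, where

$$G(z)=\begin{pmatrix}\mu\\ Ax-b\\ x+s-W(T(z))\end{pmatrix},\qquad T(z)=\Big(\frac{x+\mu s}{1+\mu},\ \frac{\mu x+s}{1+\mu},\ \sqrt2\,\mu e\Big). \tag{2}$$

The last block of $G$ is the smoothing function $\Phi(\mu,x,s)$ of [1]. By (c), $G(z)=0$ means that $\mu=0$ and $(x,y,s)$ satisfies the optimality conditions of (1). By (b), $G$ is continuous, and it is $C^\infty$ on the open set

$$\Omega=\{z: W(T(z))\in\operatorname{int}K\},$$

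which contains every point with $\mu>0$.

Let $w=W(a)$. Written in components, the equation $w^2=\sum a_i^2$ reads

$$w_0^2+\|\bar w\|^2=\sum a_{i0}^2+\sum\|\bar a_i\|^2,\qquad w_0\bar w=\sum a_{i0}\bar a_i. \tag{3}$$

If $w\in\operatorname{int}K$, differentiating the same equation gives

$$W'(a)h=L_w^{-1}\sum a_i\circ h_i. \tag{4}$$

**LEMMA 3.1** If $w=W(a)\in\operatorname{int}K$, then $\|W'(a)\|\le1$.

*Proof.* Put $P=\sum a_{i0}^2$ and $Q=\sum\|\bar a_i\|^2$. By (3) and the Cauchy-Schwarz inequality, $w_0^2+\|\bar w\|^2=P+Q$ and $w_0^2\|\bar w\|^2\le PQ$. Hence $(w_0^2-\|\bar w\|^2)^2\ge(P-Q)^2$. Since $w\in K$, this gives $w_0^2-\|\bar w\|^2\ge P-Q$, and therefore $w_0^2\ge P$.

Fix $\xi\in R^n$, and let $\Pi$ be the orthogonal projector of $R^{n-1}$ onto $\bar\xi^\perp$. Expanding both sides shows that, for every $v$,

$$\|v\circ\xi\|^2=(v^2)^T\xi^2-\|\bar\xi\|^2\|\Pi\bar v\|^2 .$$

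The second equation of (3) and $P\le w_0^2$ give $\|\Pi\bar w\|^2\le\sum\|\Pi\bar a_i\|^2$, again by Cauchy-Schwarz. As $w^2=\sum a_i^2$, we obtain

$$\sum\|a_i\circ\xi\|^2\le\|w\circ\xi\|^2 .$$

By (4), this says that $\|W'(a)^TL_w\xi\|\le\|L_w\xi\|$. Since $L_w$ is invertible, the lemma follows. ∎

## 4. The inexact non-interior continuation algorithm

We recall the algorithm of [1].

**ALGORITHM 4.1**

**Step 0** Take $\delta,\sigma,\gamma\in(0,1)$ and any point $z_0$ whose first component satisfies $0<\mu_0<1/(2\gamma)$. Take forcing terms $t_k$ with

$$0\le t_k\le t<1-2\gamma\mu_0. \tag{5}$$

Put $\theta_k=1-2\gamma\mu_0-t_k$ and $k=0$.

**Step 1** Put $g_k=\|G(z_k)\|$ and $\beta_k=\gamma\min\{1,g_k^2\}$. Stop if $g_k=0$.

**Step 2** Find $\Delta z_k$ such that

$$G(z_k)+G'(z_k)\Delta z_k=p_k:=(\mu_0\beta_k;\ r^k),\qquad \|r^k\|\le t_kg_k. \tag{6}$$

**Step 3** Let $\lambda_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ for which

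$$\|G(z_k+\alpha\Delta z_k)\|^2\le(1-\sigma\theta_k\alpha)g_k^2. \tag{7}$$

**Step 4** Put $z_{k+1}=z_k+\lambda_k\Delta z_k$, increase $k$ by one and return to Step 1.

The constant $\bar\mu$ of [1] is $\mu_0$. The extra minimum with $\beta_{k-1}$ taken in [1] has no effect, because $g_k$ is nonincreasing. We allow any residual $r^k\in R^{m+n}$ satisfying (6), which includes the case where the equations $Ax=b$ are solved exactly. The only change from [1] is that the last inequality in (5) is strict.

**ASSUMPTION 4.1** The rows of $A$ are linearly independent.

**THEOREM 4.1** Under Assumption 4.1, $G'(z)$ is nonsingular whenever $\mu>0$.

*Proof.* Let $G'(z)(h_\mu,h_x,h_y)=0$ and put $h_s=-A^Th_y$. The first two blocks give $h_\mu=0$ and $Ah_x=0$, so $h_x^Th_s=0$. With

$$h_1=\frac{h_x+\mu h_s}{1+\mu},\qquad h_2=\frac{\mu h_x+h_s}{1+\mu},$$

the third block reads $h_1+h_2=W'(T(z))(h_1,h_2,0)$. Lemma 3.1 gives $\|h_1+h_2\|^2\le\|h_1\|^2+\|h_2\|^2$, that is,

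$$0\ge h_1^Th_2=\frac{\mu}{(1+\mu)^2}\big(\|h_x\|^2+\|h_s\|^2\big).$$

Thus $h_x=h_s=0$, and $h_y=0$ by Assumption 4.1. ∎

## 5. Convergence analysis

Since $\beta_k\le\gamma g_k$, the right-hand side of (6) satisfies $\|p_k\|\le(\gamma\mu_0+t_k)g_k\le g_k$. So for $\mu_k>0$, under Assumption 4.1,

$$\|\Delta z_k\|\le2\|G'(z_k)^{-1}\|\,g_k. \tag{8}$$

By the first row of (6), the first component of $z_k+\alpha\Delta z_k$ is

$$(1-\alpha)\mu_k+\alpha\mu_0\beta_k. \tag{9}$$

**LEMMA 5.1** Let Assumption 4.1 hold, and let $B$ be a compact subset of $\{\mu>0\}$. There is $\lambda_B>0$ such that, whenever $z_k\in B$, Steps 2 and 3 can be carried out and $\lambda_k\ge\lambda_B$.

*Proof.* Step 2 is solvable by Theorem 4.1. On $B$, both $g_k$ and $G'(z_k)^{-1}$ are bounded, and $\mu_k$ and $\beta_k$ are bounded away from zero. By (8) and (9), the points $z_k+\alpha\Delta z_k$ with $0\le\alpha\le1$ stay in a fixed compact subset of $\{\mu>0\}$. Taylor's formula and (8) therefore give a constant $M>0$, independent of $k$, with

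$$\|G(z_k+\alpha\Delta z_k)\|\le(1-\alpha)g_k+\alpha\|p_k\|+M\alpha^2g_k\le(1-\alpha\theta_k-\alpha\gamma\mu_0+M\alpha^2)g_k .$$

For $\alpha\le\min\{1,\gamma\mu_0/M\}$ this is at most $(1-\alpha\theta_k)g_k$, which implies (7). Take $\lambda_B=\delta\min\{1,\gamma\mu_0/M\}$. ∎

**THEOREM 5.1** Under Assumption 4.1, Algorithm 4.1 generates an infinite sequence $\{z_k\}$, and

(i) $\mu_k\ge\mu_0\beta_k>0$ for all $k$;

(ii) $G(z^*)=0$ at every accumulation point $z^*$ of $\{z_k\}$.

*Proof.* (i) The claim holds for $k=0$. If it holds for $k$, then $z_{k+1}$ exists by Lemma 5.1. By (9) and (7), $\mu_{k+1}\ge\mu_0\beta_k\ge\mu_0\beta_{k+1}$. Finally, $\beta_{k+1}>0$ because $g_{k+1}\ge\mu_{k+1}>0$.

(ii) The nonincreasing sequence $g_k$ tends to $\|G(z^*)\|$. Suppose this limit is positive. By (i), $\mu_k$ is bounded away from zero, so infinitely many iterates lie in a compact set $B\subset\{\mu>0\}$. At each of them, (5), (7) and Lemma 5.1 give

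$$g_{k+1}^2\le\big(1-\sigma(1-2\gamma\mu_0-t)\lambda_B\big)g_k^2 .$$

Hence $g_k\to0$, a contradiction. ∎

The local theorem of [1] makes the following assumption at a zero $z^*$ of $G$.

**ASSUMPTION 5.1** Every matrix in the Clarke generalized Jacobian $\partial G(z^*)$ is nonsingular.

All we need to know about $\partial G(z^*)$ is that it contains every limit of $G'(z)$ as $z\to z^*$ with $\mu>0$. By Lemma 3.1, $G'$ is bounded on the part of $\Omega$ near $z^*$. By compactness, Assumption 5.1 therefore gives $\kappa>0$ such that

$$\kappa^{-1}\|h\|\le\|G'(z)h\|\le\kappa\|h\|\quad\text{for all }h \tag{10}$$

whenever $z$ is near $z^*$ and $\mu>0$. By continuity, (10) also holds at the points of $\Omega$ near $z^*$ with $\mu=0$.

The next lemma removes the nonsmoothness from the problem.

**LEMMA 5.2** Let $G(z^*)=0$, and let Assumptions 1.1 and 5.1 hold. Then $x^*+s^*\in\operatorname{int}K$, that is, $z^*\in\Omega$.

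*Proof.* By (c), $x^*,s^*\in K$, $(x^*)^Ts^*=0$ and $W(T(z^*))=x^*+s^*$. Suppose that this sum lies on the boundary of $K$. Then

$$(x_0^*+s_0^*)^2=\|\bar x^*+\bar s^*\|^2\le (x_0^*)^2+(s_0^*)^2+2(\bar x^*)^T\bar s^*=(x_0^*-s_0^*)^2 .$$

Thus $x_0^*s_0^*=0$, so $s^*=0$ or $x^*=0$. If $s^*=0$, put $d=(0,\hat x-x^*,0)$. Otherwise put $d=(0,0,\hat y-y^*)$.

For $0<\tau\le1$, the point $z^*+\tau d$ has $\mu=0$ and $Ax=b$. One of its vectors $x,s$ is zero, and the other lies in $\operatorname{int}K$. So it is a zero of $G$ that belongs to $\Omega$. In particular $d\ne0$, since $z^*\notin\Omega$. Differentiating in $\tau$ gives $G'(z^*+\tau d)d=0$, which contradicts (10) for small $\tau$. ∎

**THEOREM 5.2** Let Assumptions 1.1 and 4.1 hold, and let $z^*$ be an accumulation point of $\{z_k\}$ at which Assumption 5.1 holds. Then:

(i) $z_k\to z^*$, and $\lambda_k=1$ for all large $k$. There is $q<1$, depending on the run, such that $g_{k+1}\le qg_k$ for all $k\ge0$.

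(ii) $\|z_{k+1}-z^*\|=O(\|z_k-z^*\|^2)$ if and only if $\|r^k\|=O(g_k^2)$. In that case $\mu_{k+1}=O(\mu_k^2)$.

The condition in (ii) holds, for example, if $t_k=O(g_k)$ or if the Newton systems are solved exactly.

*Proof.* (i) By Theorem 5.1, $G(z^*)=0$ and $g_k\downarrow0$. By Lemma 5.2, $G$ is $C^\infty$ near $z^*$. Hence

$$G(z)=G'(z)(z-z^*)+O(\|z-z^*\|^2)\qquad(z\to z^*,\ \mu>0). \tag{11}$$

By (10) and (11), there is a closed ball $U$ about $z^*$, of radius $\varepsilon$ say, in which every point with $\mu>0$ satisfies (10) and

$$(2\kappa)^{-1}\|z-z^*\|\le\|G(z)\|\le2\kappa\|z-z^*\|. \tag{12}$$

If $z_k\in U$, then (8) and (12) give $\|z_{k+1}-z^*\|\le4\kappa g_k$. Choose $j$ with $z_j\in U$ and $4\kappa g_j\le\varepsilon$. By induction all later iterates lie in $U$, so $z_k\to z^*$ by (12).

Now $\Delta z_k=O(g_k)$ and $\beta_k=O(g_k^2)$, and $G$ is smooth near $z^*$. Taylor's formula and (6) yield

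$$\|G(z_k+\Delta z_k)\|=\|r^k\|+O(g_k^2). \tag{13}$$

Since $\|r^k\|\le(1-\theta_k-2\gamma\mu_0)g_k$, the right-hand side is at most $(1-\theta_k)g_k$ for large $k$. Then (7) holds with $\alpha=1$. Consequently $\inf_k\lambda_k>0$, and (5) and (7) give the factor $q$.

(ii) For large $k$, (13) reads $g_{k+1}=\|r^k\|+O(g_k^2)$. So $g_{k+1}=O(g_k^2)$ if and only if $\|r^k\|=O(g_k^2)$. By (12), this is the stated equivalence. For large $k$, (9) gives $\mu_{k+1}=\gamma\mu_0g_k^2$. In the quadratic case, therefore,

$$\mu_{k+1}=O(g_k^2)=O(g_{k-1}^4)=O(\mu_k^2).\qquad∎$$

## 6. Extension to several cones

This section is not needed for the theorems as formulated in [1]. Let $K$ now be a product of second-order cones, with $\circ$, $e$ and square roots taken block by block. Lemma 3.1 holds because $W'(a)$ is block diagonal. Theorem 4.1, Lemma 5.1, Theorem 5.1 and (10) then hold with the same proofs. The proof of Lemma 5.2 does not carry over, so we establish (11) directly.

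**LEMMA 6.1** Estimate (11) holds at every zero $z^*$ of $G$.

*Proof.* Only the term $W(T(z))$ of $G$ is not affine, and we may treat it one block at a time. Put

$$a=T(z),\quad a^*=T(z^*),\quad w=W(a),\quad v=W(a^*),\quad \eta=\|a-a^*\|=O(\|z-z^*\|).$$

By (4), $W'(a)a=w$. With $E=v-W'(a)a^*$, it follows that

$$v-w-W'(a)T'(z)(z^*-z)=E+W'(a)\big[a^*-a-T'(z)(z^*-z)\big].$$

The last term is $O(\|z-z^*\|^2)$ by Lemma 3.1 and the smoothness of $T$. It remains to show that $E=O(\eta^2)$.

On the segment from $a^*$ to $a$, the third entry is a positive multiple of $e$, except at $a^*$. So Lemma 3.1 and continuity give $\|w-v\|\le\eta$. From (4), $w^2=\sum a_i^2$ and $v^2=\sum(a_i^*)^2$, we get

$$w\circ E=w\circ v-\sum a_i\circ a_i^*=\tfrac12\Big[\sum(a_i-a_i^*)^2-(w-v)^2\Big]=O(\eta^2). \tag{14}$$

If $v$ is interior to the cone, then $L_w^{-1}$ is bounded and we are done. If $v=0$, then $a^*=0$ by (3), so $E=0$.

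In the remaining case $v=v_0(1;\omega)$ with $v_0>0$ and $\|\omega\|=1$. For small $\eta$, put

$$\nu=\bar w/\|\bar w\|=\omega+O(\eta),\qquad u=(1;-\nu),\qquad \ell=w_0-\|\bar w\|>0 .$$

By (a), $L_wu=\ell u$, and the other eigenvalues of $L_w$ are at least $w_0$, which tends to $v_0$. In view of (14), only $u^TE$ remains to be bounded.

Write $\rho(\xi)=\bar\xi-\xi_0\nu$. Since $\|\nu\|=1$, all $\xi,\zeta$ satisfy

$$u^T(\xi\circ\zeta)=\rho(\xi)^T\rho(\zeta). \tag{15}$$

Hence $\sum\|\rho(a_i)\|^2=\|\rho(w)\|^2=\ell^2$. The same identity with $\omega$ in place of $\nu$ gives

$$\sum\|\bar a_i^*-a_{i0}^*\omega\|^2=\|\bar v-v_0\omega\|^2=0 .$$

Therefore $\rho(a_i^*)=a_{i0}^*(\omega-\nu)$, and likewise $\rho(v)=v_0(\omega-\nu)$. By (14) and (15),

$$\begin{aligned}\ell\,u^TE&=(\omega-\nu)^T\Big[v_0\rho(w)-\sum a_{i0}^*\rho(a_i)\Big]\\&=(\omega-\nu)^T\Big[w_0\rho(w)-\sum a_{i0}\rho(a_i)\Big]+O(\ell\eta^2).\end{aligned}$$

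The last bracket has norm $O(\ell)$, and it is a multiple of $\nu$ by the second equation of (3). Since $(\omega-\nu)^T\nu=-\frac12\|\omega-\nu\|^2=O(\eta^2)$, we obtain $\ell\,u^TE=O(\ell\eta^2)$. Dividing by $\ell$ completes the proof. ∎

**THEOREM 6.1** Let $K$ be a product of second-order cones. Let Assumption 4.1 hold, and let $z^*$ be an accumulation point of $\{z_k\}$ at which Assumption 5.1 holds. Then $z_k\to z^*$. If $\|r^k\|=o(g_k)$, then $\lambda_k=1$ for all large $k$. If $\|r^k\|=O(g_k^2)$, then $z_k\to z^*$ Q-quadratically and $\mu_{k+1}=O(\mu_k^2)$.

*Proof.* Given (11), we obtain (12) and $z_k\to z^*$ exactly as in Theorem 5.2. By (6), (11) and (12),

$$G'(z_k)(z_k+\Delta z_k-z^*)=p_k+O(g_k^2).$$

The point $z_k+\Delta z_k$ has a positive first component. So (10) and (12) give

$$\|G(z_k+\Delta z_k)\|=O(\|r^k\|+g_k^2).$$

If $\|r^k\|=o(g_k)$, then (7) eventually holds with $\alpha=1$, because $1-\sigma\theta_k\ge1-\sigma$. If $\|r^k\|=O(g_k^2)$, then $g_{k+1}=O(g_k^2)$, and we conclude as in Theorem 5.2(ii). ∎

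## 7. Examples

The following examples show that the statements of [1] fail without our two corrections. Both have one cone and satisfy Assumptions 1.1 and 4.1. In both, the residual of the equations $Ax=b$ is zero.

**EXAMPLE 7.1** (The residual condition is needed.) Let $A=I$, $b=e$ and $c=0$. The point $z^*=(0,e,0)$ is a zero of $G$ in $\Omega$, and

$$G'(z^*)h=(h_\mu;\ h_x;\ h_\mu e-h_y).$$

So Assumption 5.1 holds. Take $z_0=(\mu_0,e,0)$, $t_k=t=\frac12$ and $r^k=(0;\frac12g_ke)$.

The constants $\varepsilon$ and $\kappa$ in the proof of Theorem 5.2 depend only on the problem. For small $\mu_0$ that proof therefore applies with $j=0$, and $z_k\to z^*$. By (13), $g_{k+1}/g_k\to\frac12$, so the convergence is not quadratic.

**EXAMPLE 7.2** (The strict inequality in (5) is needed.) Let $n=2$, $A=(1,0)$, $b=2$ and $c=0$. Consider the points $z^\pm=(0,(2;\pm2),3)$. Here $W(T(z^\pm))=(4;\pm1)$, so $z^\pm\in\Omega$. By (2) and (4),

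$$G(z^\pm)=(0;0;-5;\pm1),\qquad G(z^\pm)+G'(z^\pm)(z^\mp-z^\pm)=\big(0;0;-\tfrac{17}5;\mp\tfrac75\big).$$

The squared norms of these vectors are $26$ and $13.52$, so the ratio of the norms is less than $\frac34$. Moreover,

$$\|G(0,(2;2),y)\|^2=\tfrac12\big(4-y-\sqrt{16+y^2}\big)^2+2y^2$$

is strictly increasing near $y=3$. Fix a small $\epsilon>0$, then take $\mu_0$ sufficiently small, and define

$$z_0=(\mu_0,(2;2),3+\epsilon),\qquad z_k=\big(\gamma\mu_0,(2;2(-1)^k),3\big)\quad(k\ge1).$$

By continuity and symmetry, $g_0>g_1=g_2=\dots>1$, so $\beta_k=\gamma$. By continuity again, $\Delta z_k=z_{k+1}-z_k$ satisfies the equation in (6) with $\|r^k\|\le\frac34g_k$.

Now choose $t_k=t=1-2\gamma\mu_0>\frac34$, as [1] permits. Then $\theta_k=0$, and (7) accepts every unit step. Thus $\{z_k\}$ is a run of the algorithm, and neither of its two accumulation points is a zero of $G$.

## 8. Conclusions

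With the two necessary corrections, the convergence theorems of [1] follow from the Cauchy-Schwarz inequality, a segment argument and Taylor's formula. For one cone, the hypotheses of the local theorem already imply strict complementarity, so the classical Newton analysis applies. For several cones, Lemma 6.1 gives the quadratic rate under the rank, nonsingularity and residual conditions, with no assumption of strict complementarity.

## References

1. L. Fang, A new inexact non-interior continuation algorithm for second-order cone programming.

2. F. Alizadeh, D. Goldfarb, Second-order cone programming, Mathematical Programming, 95 (2003), 3-51.

3. L. Fang, Z. Feng, A smoothing Newton-type method for second-order cone programming problems based on a new smoothing Fischer-Burmeister function, Computational and Applied Mathematics, 30 (2011).

4. J. Tang, G. He, L. Dong, L. Fang, A new one-step smoothing Newton method for second-order cone programming, Applications of Mathematics, 57 (2012), 311-331.

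5. M. Fukushima, Z.-Q. Luo, P. Tseng, Smoothing functions for second-order-cone complementarity problems, SIAM Journal on Optimization, 12 (2001), 436-460.

6. D. Sun, J. Sun, Strong semismoothness of the Fischer-Burmeister SDC and SOC complementarity functions, Mathematical Programming, 103 (2005), 575-581.

7. L. Qi, J. Sun, A nonsmooth version of Newton's method, Mathematical Programming, 58 (1993), 353-367.

8. L. Qi, D. Sun, G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, Mathematical Programming, 87 (2000), 1-35.

9. R.S. Dembo, S.C. Eisenstat, T. Steihaug, Inexact Newton methods, SIAM Journal on Numerical Analysis, 19 (1982), 400-408.

10. L.T.K. Hien, C.B. Chua, A global linear and local superlinear/quadratic inexact non-interior continuation method for variational inequalities, arXiv:1802.02563.

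11. J.-S. Chen, P. Tseng, An unconstrained smooth minimization reformulation of the second-order cone complementarity problem, Mathematical Programming, 104 (2005), 293-327.
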